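# L-STATISTICS WITH A UNIFORM BUT NO NON-UNIFORM BERRY-ESSÉEN BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** For *L*-statistics with a Lipschitz score function and $p\ge3$ moments, the Berry-Esséen bound of order $n^{-1/2}$ is known to hold with the extra factor $(1+|x|)^{-p}$. We show that no weaker modulus of continuity $\omega$ suffices, even when the uniform bound is assumed. For every distribution with a third moment whose support has a gap and at least three points, we construct a score function with modulus $\omega$ for which the uniform bound holds and every non-uniform refinement fails. Given the uniform bound and $p\ge 3$ moments, the weighted error is at most of order $n^{-1/2}\log^{p/2}(e+\sqrt n\,\omega(n^{-1/2}))$, and this order is attained with bounded observations. Hölder examples with polynomial densities are also given.

*Key words and phrases:* *L*-statistic, lower bound, modulus of continuity, non-uniform Berry-Esséen bound.

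## 1. Introduction and Main Results

Let $X_1,\dots,X_n$ be independent observations from a distribution function $F$, with empirical distribution function $F_n$ and order statistics $X_{i:n}$. A continuous score function $J$ on $[0,1]$ determines the functional $T(G)=\int_0^1G^{-1}(u)J(u)\,du$ and the *L*-statistic
$$T(F_n)=\sum_{i=1}^nX_{i:n}\int_{(i-1)/n}^{i/n}J(u)\,du.\tag{1}$$
Put $\eta_j(t)=I\{X_j\le t\}-F(t)$ and $\sigma^2=\operatorname{Var}\int J(F(t))\eta_1(t)\,dt$. We always suppose that $\sigma>0$, and write
$$T_n=\frac{\sqrt n\,(T(F_n)-T(F))}{\sigma},\qquad H_n(x)=P(T_n\le x),\qquad \Delta_{n,q}=\sup_x\,(1+|x|)^q|H_n(x)-\Phi(x)|,$$
where $\Phi$ is the standard normal distribution function.

For a standardized sum $W$ of $n$ i.i.d. variables with a moment of order $p\ge3$, the Berry-Esséen theorem has the classical refinement
$$|P(W\le x)-\Phi(x)|\le An^{-1/2}(1+|x|)^{-p},\tag{2}$$
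with $A$ free of $n$ and $x$; see Petrov (1975, Chapter V). Wang (2002) extended (2) to *U*-statistics. His Theorem 1.3 deduces that
$$\Delta_{n,p}=O(n^{-1/2})\tag{3}$$
whenever $J$ is Lipschitz and $E|X_1|^p<\infty$, $p\ge3$. Chen and Shao (2007, Theorem 3.3) obtained a non-uniform bound under weaker moment assumptions, again for Lipschitz $J$. Uniform bounds go back to Helmers (1977) for smooth $J$ and to Bjerve (1977) for trimmed statistics.

It is easy to see that a rough $J$ can spoil the uniform rate (Remark 1 below). That leaves open whether the Lipschitz condition plays any part in the decay in $x$. Suppose that $\Delta_{n,0}=O(n^{-1/2})$ is already known, and that the observations are bounded. Does (3) follow?

Two earlier results bear on this question. An inequality of Esséen and Kolodyazhnyi (Petrov (1975, Chapter V)) converts a uniform error $\Delta$ into a weighted error of order $\Delta\log^{p/2}(1/\Delta)$, plus a difference of $p$th moments. The logarithm is superfluous in (2) and in Wang's theorems. In the other direction, an example of Novak, discussed by Leung and Shao (2023), shows that the usual non-uniform inequality fails for Studentized statistics. There the cause is a denominator that can vanish, which has no counterpart for (1).

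We show that the answer is negative for every modulus of continuity weaker than the Lipschitz one, and we find the exact order of the loss. By a *modulus* we mean a continuous, concave, non-decreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. We say that $J$ has modulus $\omega$ if $|J(u)-J(v)|\le\omega(|u-v|)$ for all $u,v$. Set
$$\ell(t)=\log(e+\omega(t)/t),\qquad \ell_n=\ell(n^{-1/2}).$$
The first theorem limits the loss.

**Theorem 1.1.** *Assume that $J$ has modulus $\omega$ and that $E|X_1|^p<\infty$ for some $p\ge3$. Then there are constants $A,c>0$ such that, for all $n\ge2$ and all $x$,*
$$|H_n(x)-\Phi(x)|\le A\left\{\omega(n^{-1/2})e^{-cx^2}+n^{-1/2}(1+|x|)^{-p}\right\}.\tag{4}$$
*If in addition $\Delta_{n,0}=O(n^{-1/2})$, then*
$$\Delta_{n,q}=O(n^{-1/2}\ell_n^{q/2}),\qquad0\le q\le p.\tag{5}$$

For Lipschitz $J$, (4) gives back (3), though with a less explicit constant than Wang's. Our main result concerns all other moduli.

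**Theorem 1.2.** *Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. Assume that*

(a) *$E|X_1|^p<\infty$ for some $p\ge3$, and the support of $F$ has at least three points;*

(b) *$F$ equals a constant $u_0\in(0,1)$ on an interval of positive length.*

*Then there are a positive $J$ with modulus $\omega$, infinitely differentiable except at $u_0$, and points $x_n$ with $|x_n|\to\infty$, such that*
$$\Delta_{n,0}=O(n^{-1/2}),\qquad\liminf_{n\to\infty}\sqrt n\,|H_n(x_n)-\Phi(x_n)|>0.\tag{6}$$
*Suppose also that*

(c) *the Lebesgue measure $\mu(s)$ of $\{t:0<|F(t)-u_0|\le s\}$ is $O(s^\beta)$ as $s\downarrow0$, for some $\beta>0$.*

*Then $J$ and $x_n$ can be chosen with $x_n^2\asymp\ell_n$, and as $n\to\infty$,*
$$\Delta_{n,q}\asymp n^{-1/2}\ell_n^{q/2},\qquad0\le q\le p.\tag{7}$$

Neither $J$ nor $F$ depends on $n$, and the lower bounds hold for all large $n$. Relation (6) excludes every bound $n^{-1/2}\varepsilon(x)$ in which $\varepsilon(x)\to0$ as $|x|\to\infty$, however slowly. Conditions (a)–(c) hold for every three-point law, every Poisson law, and the uniform law on two separated intervals. The factor $\ell_n^{q/2}$ has order $(\log n)^{q/2}$ for $\omega(t)=t^\gamma$, $0<\gamma<1$, and order $(\log\log n)^{q/2}$ if $\omega(t)=t\log(1/t)$ near zero. The exclusion of two-point laws is necessary (Remark 2).

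For Hölder scores, the gap in the support can be replaced by a single zero of the density.

**Theorem 1.3.** *Let $k\ge3$ be odd, let $F$ have density $kt^{k-1}/2$ on $[-1,1]$, and let $0<\gamma<1-1/k$. Then there is a positive $J$, Hölder continuous of order $\gamma$, for which* (6) *holds with $x_n^2\asymp\log n$. For this $J$, as $n\to\infty$,*
$$\Delta_{n,q}\asymp n^{-1/2}(\log n)^{q/2}\qquad\text{for every }q\ge0.$$

Section 2 contains the proofs. The letters $A,A_1,c$ stand for positive constants that may change from line to line. They may depend on fixed objects such as $F,J,\omega,p$, but not on $n$ or $x$. We write $h=n^{-1/2}$ and $\varphi=\Phi'$, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the norms of $L^1(\mathbb R)$, $L^2(\mathbb R)$.

## 2. Proofs of Main Results

Put
$$B_n=h\sum_{j=1}^n\eta_j,\qquad\alpha(X_j)=-\frac1\sigma\int J(F)\eta_j\,dt,\qquad W=h\sum_{j=1}^n\alpha(X_j).$$
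As in Wang (2002), we start from the identity in Serfling (1980, p. 265), which can be written
$$T_n=W-\frac1{h\sigma}\int\Omega(F(t),hB_n(t))\,dt,\qquad\Omega(u,d)=\int_0^d\{J(u+v)-J(u)\}\,dv.\tag{8}$$
Note that
$$\|\eta_j\|_2^2\le\|\eta_j\|_1\le|X_j|+E|X_1|.\tag{9}$$
Remainder terms will be handled by the following lemma.

**Lemma 2.1.** *Let $Z_1,\dots,Z_N$, $N\le n$, be independent. Let $S=h\sum\xi_j$, where $\xi_j=\xi_j(Z_j)$, $E\xi_j=0$, $E|\xi_j|^3\le M$ and $\varsigma^2=ES^2\ge1/M$. Let $\Gamma$ and $\Gamma_j$ be functions of $Z_1,\dots,Z_N$ such that $\Gamma_j$ does not involve $Z_j$, $E\Gamma^2\le M$ and $E(\Gamma-\Gamma_j)^2\le Mh^2$. Then for all real $\varepsilon$ and $z$,*
$$|P(S+\varepsilon\Gamma\le z)-\Phi(z/\varsigma)|\le A(M)\,\frac{h+|\varepsilon|}{1+|z|}.\tag{10}$$
*The conditions on $\Gamma$ hold, with a larger constant, for $\Gamma=\|h\sum\zeta_j(Z_j)\|^2$ when the $\zeta_j$ are centered elements of a separable Hilbert space with $E\|\zeta_j\|^4\le M$.*

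**Proof.** Let $g_j=h\xi_j/\varsigma$, $D=\varepsilon\Gamma/\varsigma$ and $D_j=\varepsilon\Gamma_j/\varsigma$. Inequality (2.9) of Chen and Shao (2007) bounds $|P(\sum g_j+D\le z)-\Phi(z)|$ by
$$P\Big(|D|>\frac{1+|z|}3\Big)+\frac A{(1+|z|)^3}\Big\{(ED^2)^{1/2}+\sum_j\big(Eg_j^2\,E(D-D_j)^2\big)^{1/2}+\sum_jE|g_j|^3\Big\}.$$
Markov's inequality now gives (10).

In the Hilbert space case, obtain $\Gamma_j$ by deleting $\zeta_j$. The assertion follows from $E\|\sum\zeta_j\|^4\le\sum E\|\zeta_j\|^4+3(\sum E\|\zeta_j\|^2)^2$ and $|\Gamma-\Gamma_j|\le2h\|\zeta_j\|\Gamma_j^{1/2}+h^2\|\zeta_j\|^2$. ∎

**Proof of Theorem 1.1.** Let $\varepsilon=\omega(h)/\sigma$ and $\Gamma(f)=\|f\|_1+\|f\|_2^2$. Concavity gives $\omega(hy)\le(1+y)\omega(h)$ for $y\ge0$. Hence, by (8),
$$|T_n-W|\le\varepsilon\Gamma(B_n),\qquad\max(|T_n|,|W|)\le A\|B_n\|_1.\tag{11}$$

Divide the sample into two blocks, each of size at least $n/3$, and write $W=W_1+W_2$ and $B_n=B^{(1)}+B^{(2)}$ accordingly. If exactly one of $T_n$ and $W$ is at most $x$, then $x$ lies between them. By (11), this implies
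$$|W-x|\le2\varepsilon\{\Gamma(B^{(1)})+\Gamma(B^{(2)})\}\quad\text{and}\quad\|B^{(i)}\|_1\ge c|x|$$
for $i=1$ or $i=2$. Call the probability of this event $P_i$. We estimate $P_1$; the argument for $P_2$ is the same.

We have $(E\|B^{(2)}\|_1^2)^{1/2}\le\int\sqrt{F(1-F)}\,dt<\infty$, and deleting $\eta_j$ changes $\|B^{(2)}\|_1$ by at most $h\|\eta_j\|_1$. In view of (9), Lemma 2.1 applies to $W_2\pm2\varepsilon\Gamma(B^{(2)})$. Subtracting the two resulting estimates gives
$$\sup_zP\big(|W_2-z|\le a+2\varepsilon\Gamma(B^{(2)})\big)\le A(a+\varepsilon+h),\qquad a\ge0.$$
Put $N_1=\|B^{(1)}\|_1+\|B^{(1)}\|_2$, so that $\Gamma(B^{(1)})\le1+2N_1^2$. Conditioning on the first block, we get
$$P_1\le A\,E\,g(N_1)I\{N_1\ge c|x|\},\qquad g(y)=\varepsilon+h+\min(1,\varepsilon y^2).$$

For independent centered elements $Z_j$ of a separable Banach space and $p>2$, the Fuk-Nagaev inequality of Einmahl and Li (2008, Section 3) implies
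$$P\Big(\Big\|\sum Z_j\Big\|\ge2E\Big\|\sum Z_j\Big\|+y\Big)\le\exp\Big(-\frac{y^2}{3\sum E\|Z_j\|^2}\Big)+\frac{A(p)}{y^p}\sum E\|Z_j\|^p,\qquad y>0.$$
Apply it to $h\eta_j$ in $L^1\cap L^2$. Since $EN_1\le A$ and $nh^p\le h$, we obtain
$$P(N_1\ge y)\le Ae^{-cy^2}+Ah(1+y)^{-p},\qquad y\ge0.\tag{12}$$
With $y_0=c|x|$, insert (12) into
$$E\,g(N_1)I\{N_1\ge y_0\}=g(y_0)P(N_1\ge y_0)+\int_{y_0}^\infty P(N_1>y)\,dg(y).$$
For the Gaussian term of (12), use $g(y)\le h+\varepsilon(1+y^2)$ and $g'(y)\le2\varepsilon y$. For the polynomial term, use $g\le A$. The result is
$$P_1\le A(\varepsilon+h)e^{-cx^2}+Ah(1+|x|)^{-p}.$$
By (9), $W$ satisfies (2), and (4) follows.

To obtain (5), use the uniform bound when $cx^2\le2\ell_n$, with $c$ as in (4). For the remaining $x$ use (4), noting that $\omega(h)e^{-cx^2}\le he^{\ell_n-cx^2}\le he^{-cx^2/2}$. This proves Theorem 1.1. ∎

**Proof of Theorem 1.2.** We perturb a Lipschitz score near $u_0$. To first order, the effect on $H_n$ is a Gaussian average of the perturbation. The building block is a Gaussian wave packet, or Gabor function, whose position and frequency both equal a large number $L$. A narrow Gaussian average does not reach the packet, and a wide one cancels its oscillations. The largest effect occurs at an intermediate width, and at a point $|x|\asymp L$. We scale each packet so that this largest effect has order $n^{-1/2}$, and then add packets for all sample sizes.

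Three lemmas carry out this plan. Fix $\rho\in(0,1)$ and put $\nu=(1-\rho^2)^{1/2}$. Let $\phi_\rho$ be the standard bivariate normal density with correlation $\rho$, and define
$$\mathcal Df(s,x)=s^{-2}\int f(sy)\phi_\rho(x,y)\,dy,\qquad s>0.$$
For a point $t_0$ with $u_0=F(t_0)\in(0,1)$, put
$$\tau=\sqrt{u_0(1-u_0)},\qquad y_j=-\eta_j(t_0)/\tau,\qquad Y=h\sum_{j=1}^ny_j.$$

**Lemma 2.2.** *Assume that $E|X_1|^3<\infty$, that $EWY=\rho$, and that*
$$T_n=W+bh^{-1}r(hY)+R_n,\qquad|R_n|\le Ah\Big\|h\sum_{j=1}^n\zeta(X_j)\Big\|^2.\tag{13}$$
*Here $b$ is a constant; $r\in C^1(\mathbb R)$ satisfies $r(0)=0$ and $|r'(t)|\le A|t|^{3/4}$; and $\zeta(X_1)$ is a fixed centered element of a separable Hilbert space with a finite fourth moment. Then, uniformly in $n$ and $x$,*
$$\sqrt n\,\{H_n(x)-\Phi(x)\}=-b\,\mathcal Dr(h,x)+O\big((1+|x|)^{-1}+h^{1/2}\big).\tag{14}$$

**Proof.** Write $e_n=h(1+|x|)^{-1}+h^{3/2}$ and $V(y)=bh^{-1}r(hy)$. Then $|V(y)|+|V'(y)|\le Ah^{3/4}(1+y^2)$. Let $\mathcal G$ be generated by $y_1,\dots,y_n$, and put
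$$\Psi(y)=\Phi\Big(\frac{x-\rho y}\nu\Big)-\frac{V(y)}\nu\,\varphi\Big(\frac{x-\rho y}\nu\Big).$$
We claim that
$$|P(T_n\le x\mid\mathcal G)-\Psi(Y)|\le Ae_n(1+Y^4).\tag{15}$$

Given $\mathcal G$, the $X_j$ are independent, and each has one of two fixed laws. Every centered function of $y_j$ is a multiple of $y_j$. Consequently, for some number $c_0$ and vector $\bar\zeta$,
$$E(\alpha(X_j)\mid\mathcal G)=\rho y_j,\qquad\operatorname{Var}(\alpha(X_j)\mid\mathcal G)=\nu^2+c_0y_j,\qquad E(\zeta(X_j)\mid\mathcal G)=y_j\bar\zeta.$$
Thus $S=W-\rho Y$ is conditionally centered, with conditional variance $\varsigma^2=\nu^2+c_0hY$. Also $|R_n|\le A_1h(Y^2+\Gamma)$, where $\Gamma=\|h\sum(\zeta(X_j)-y_j\bar\zeta)\|^2$.

If $|c_0hY|>\nu^2/2$, then $|Y|\ge c/h$, and (15) holds because its left side is at most $A(1+Y^2)$. Suppose that $|c_0hY|\le\nu^2/2$. With $z_\pm=x-\rho Y-V(Y)\pm A_1hY^2$,
$$\{S+A_1h\Gamma\le z_-\}\subset\{T_n\le x\}\subset\{S-A_1h\Gamma\le z_+\}.$$
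Apply Lemma 2.1 conditionally, and use $|\varsigma-\nu|\le Ah|Y|$. The conditional probabilities of the two outer events differ from $\Phi(z_-/\nu)$ and $\Phi(z_+/\nu)$, respectively, by at most
$$\frac{Ah(1+|Y|)}{1+|z_\pm|}\le\frac{Ah(1+|Y|)(1+|x-z_\pm|)}{1+|x|}\le Ae_n(1+Y^4).$$
Now expand $\Phi(z_\pm/\nu)$ about $(x-\rho Y)/\nu$. The second-order remainder is at most $Ah^{3/2}(1+Y^4)$. The first-order contribution of $\pm A_1hY^2$ is controlled by $\varphi((x-\rho y)/\nu)\le A(1+|y|)/(1+|x|)$. This proves (15).

Finally, $EY^4\le A$ and $|\Psi'(y)|\le A(1+y^2)\{(1+|x|)^{-1}+h^{3/4}\}$. Integration by parts and (2), applied to $Y$ with $p=4$, give
$$\Big|E\Psi(Y)-\int\Psi\varphi\,dy\Big|\le Ah\int|\Psi'(y)|(1+|y|)^{-4}dy\le Ae_n.$$
Since $\int\Psi\varphi\,dy=\Phi(x)-bh\,\mathcal Dr(h,x)$, we obtain (14). ∎

We next compute the effect of one packet. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Put $\theta=2\nu/(1+\nu)<1$. For $L\ge4$, let
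$$g_L(z)=\exp\Big\{\frac{\theta L^2}2-\frac{(z-L)^2}2+iL(z-L)\Big\},\qquad f_L(z)=\chi(z)\chi(2L-z)\operatorname{Re}g_L(z).$$
Then $f_L$ is supported in $[1,2L]$. Write $s_0=\nu^{-1/2}$, $w=\log(s/s_0)$, $Q=1+\nu^2s^2$ and
$$\Theta(w)=\frac{\rho^2}2\Big\{\frac1{(1+\nu)^2}-\frac1{1+\nu^2+2\nu\cosh2w}\Big\}.$$
Observe that $\Theta(w)\ge c\min(w^2,1)$. As $w\to0$, we have $\Theta(w)\sim w^2/K^2$, where $K=(1+\nu)^2/(\rho\sqrt{2\nu})$.

**Lemma 2.3.** *For all $L\ge4$, $s>0$ and $x$, with constants depending only on $\rho$,*
$$\mathcal Dg_L(s,x)=\frac1{s^2\sqrt{2\pi Q}}\exp\Big\{-L^2\Theta(w)-\frac{1+s^2}{2Q}\Big(x-\frac{\rho sL}{1+s^2}\Big)^2+\frac{iL(\rho sx-L)}Q\Big\},\tag{16}$$
$$|\mathcal Df_L(s,x)-\operatorname{Re}\mathcal Dg_L(s,x)|\le As^{-2}e^{-cL^2},\tag{17}$$
$$|\mathcal Df_L(s,x)|\le A\exp\{-|w|-cL^2\min(w^2,1)\}.\tag{18}$$

**Proof.** We have $\mathcal Dg_L(s,x)=s^{-2}\varphi(x)Eg_L(Z)$, where $Z\sim N(\rho sx,\nu^2s^2)$. A Gaussian integration gives
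$$Eg_L(Z)=Q^{-1/2}\exp\Big\{\frac{\theta L^2}2-\frac{(\rho sx-L)^2+\nu^2s^2L^2}{2Q}+\frac{iL(\rho sx-L)}Q\Big\}.$$
Formula (16) follows from the identities
$$x^2+\frac{(\rho sx-L)^2}Q=\frac{1+s^2}Q\Big(x-\frac{\rho sL}{1+s^2}\Big)^2+\frac{L^2}{1+s^2},\qquad\frac1{1+s^2}+\frac{\nu^2s^2}Q-\theta=2\Theta(w).$$

The cutoff acts only where $|z-L|\ge L-2$. There $|g_L|\le Ae^{-cL^2}$, because $\theta<1$. This proves (17).

Choose $s_1>0$ with $\theta(1+2s_1^2)<1$. For $s\ge s_1$ we have $s^{-2}\le Ae^{-|w|}$, so (18) follows from (16) and (17). For $s<s_1$, use $\phi_\rho(x,y)\le Ae^{-y^2/2}$, together with $z^2/(2s^2)\ge1/(4s^2)+z^2/(4s_1^2)$ for $z\ge1$. Then
$$\begin{aligned}|\mathcal Df_L(s,x)|&\le As^{-3}e^{-1/(4s^2)}e^{\theta L^2/2}\int\exp\Big\{-\frac{(z-L)^2}2-\frac{z^2}{4s_1^2}\Big\}dz\\&\le Ae^{-|w|}\exp\Big\{\frac{L^2}2\Big(\theta-\frac1{1+2s_1^2}\Big)\Big\},\end{aligned}$$
which gives (18) in this case too. ∎

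The size of the packets will be governed by a function $m:(0,\infty)\to(0,\infty)$ such that
$$m(0+)=\infty,\qquad0\le m(s)-m(t)\le\tfrac14\log(t/s)\quad\text{for }0<s<t.\tag{19}$$

**Lemma 2.4.** *Let $m$ satisfy* (19). *There is a compactly supported $r\in C^1(\mathbb R)$, infinitely differentiable away from 0, with $r(0)=r'(0)=0$ and*
$$|r^{(j)}(t)|\le A|t|^{2-j}e^{m(|t|)},\qquad t\ne0,\quad0\le j\le3.\tag{20}$$
*Moreover, there are points $x(h)$ with $x(h)^2\asymp m(h)$ as $h\downarrow0$, such that*
$$\limsup_{h\downarrow0}\,\sup_x|\mathcal Dr(h,x)|<\infty,\qquad\liminf_{h\downarrow0}\mathcal Dr(h,x(h))>0.\tag{21}$$

**Proof.** Define recursively
$$L_k=\sqrt{m(h_k)/2},\qquad h_{k+1}=h_ke^{-K/L_k},$$
starting from an $h_1$ so small that $L_1\ge\max(4,K)$. If $h_k$ had a positive limit, then $L_k$ would be bounded, contradicting the recursion. So $h_k\downarrow0$ and $L_k\uparrow\infty$. By (19), $L_kh_k\to0$. Set
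$$r(t)=\sum_{k\ge1}h_k^2\,f_{L_k}\big((-1)^kt/h_k\big).$$
This sum has bounded support and is locally finite away from 0. The alternating signs will keep neighbouring packets from cancelling each other.

Fix $t\ne0$ and write $m=m(|t|)$. The $k$th term contributes at $t$ only if $h_k\le|t|\le2L_kh_k$. In that case (19) gives $2L_k^2\le m+\frac14\log(2L_k)$, so $L_k^2\le m$. The corresponding numbers $\log h_k$ lie in an interval of length $\log(2\sqrt m)$ and are at least $K/\sqrt m$ apart. There are therefore at most $Am$ such terms. Since $|f_L^{(j)}|\le AL^3e^{L^2/2}$ for $j\le3$,
$$|r^{(j)}(t)|\le A|t|^{2-j}m^3e^{m/2}.$$
This proves (20). By (19) and the compact support, it follows that $|r(t)|\le A|t|^{7/4}$ and $|r'(t)|\le A|t|^{3/4}$. In particular, $r\in C^1$.

The same estimates allow termwise integration, which gives
$$\mathcal Dr(h,x)=\sum_kd_k,\qquad d_k=\mathcal Df_{L_k}\big(h/h_k,(-1)^kx\big).$$
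Put $w_k=\log(h/(s_0h_k))$, so that $w_{k+1}-w_k=K/L_k\le1$. We treat the terms with $|w_k|>1$ and $|w_k|\le1$ separately.

If $|w_k|>1$, then (18) yields
$$|d_k|\le A\,e^{-|w_k|}(w_{k+1}-w_k)\cdot L_ke^{-cL_k^2}.$$
Comparison with an integral shows that $\sum_ke^{-|w_k|}(w_{k+1}-w_k)\le2e$. The last factor tends to 0 as $k\to\infty$, while for each fixed $k$ we have $w_k\to-\infty$ as $h\downarrow0$. Hence these terms sum to $o(1)$, uniformly in $x$.

Let $k^*$ minimize $|w_k|$, and put $L=L_{k^*}$. Both $k^*$ and $L$ tend to infinity as $h\downarrow0$. For $|w_k|\le1$, (19) gives $|L_k^2-L^2|\le1$. So in this range the spacings of the $w_k$ are uniformly $(1+o(1))K/L$. In particular, $z=Lw_{k^*}/K$ satisfies $|z|\le\frac12+o(1)$, and (18) gives, for small $h$,
$$|d_{k^*+j}|\le Ae^{-cj^2}\qquad\text{whenever }|w_{k^*+j}|\le1.\tag{22}$$
This proves the first half of (21).

For the second half, note that for each fixed integer $j$,
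$$h/h_{k^*+j}\to s_0,\qquad L_{k^*+j}^2\,\Theta(w_{k^*+j})=(z+j)^2+o(1).$$
Let $s=h/h_{k^*}$. The phase in (16) is linear in $x$, with slope of order $L$. We can therefore choose
$$x'=\frac{\rho sL}{1+s^2}+O(1/L)$$
at which the phase is a multiple of $2\pi$. Take $x(h)=(-1)^{k^*}x'$. Then $x(h)^2\asymp L^2\asymp m(h)$.

Put $a_0=s_0^{-2}\{2\pi(1+\nu)\}^{-1/2}$. At $x=x(h)$, formulas (16) and (17) give, for fixed $j$,
$$\begin{aligned}d_{k^*}&\ge a_0e^{-1/4}-o(1),\\ |d_{k^*+j}|&\le a_0e^{-(|j|-1/2)^2}+o(1)&&(j\ne0\text{ even}),\\ d_{k^*+j}&=o(1)&&(j\text{ odd}).\end{aligned}$$
The last line holds because for odd $j$ the second argument in (16) is $-x'$, which tends to $-\infty$. By (22) we may sum these estimates, and so
$$\liminf_{h\downarrow0}\mathcal Dr(h,x(h))\ge a_0\Big\{e^{-1/4}-2\sum_{l\ge1}e^{-(2l-1/2)^2}\Big\}>\frac{a_0}2.$$
The lemma is proved. ∎

We return to Theorem 1.2. Let $\mathcal I=\{t:F(t)=u_0\}$, an interval of length $|\mathcal I|>0$, and take $t_0$ in its interior.

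*Choice of $m$.* We need a function $m\le\ell$ that satisfies (19) and for which the weight
$$\lambda(t)=1\quad(t\in\mathcal I),\qquad\lambda(t)=e^{m(|F(t)-u_0|)}\quad(t\notin\mathcal I)$$
is locally integrable. Note that $\ell\ge1$ is non-increasing, $\ell(0+)=\infty$, and $te^{\ell(t)}=et+\omega(t)$ is increasing.

Under (c), take $m=\varepsilon\ell$ with $0<\varepsilon<\min(\beta,1/4)$. Then $e^{m(s)}\le As^{-\varepsilon}$ for $s\le1$, and (c) gives the integrability.

Without (c), we still have $\mu(s)\to0$. Choose positive $t_1>t_2>\cdots$ with
$$t_{j+1}\le e^{-4}t_j,\qquad\ell(t_j)\ge j+1,\qquad\mu(t_j)\le e^{-2j}.$$
Put $m(t_j)=j$, interpolate linearly in $\log t$, and let $m=1$ on $[t_1,\infty)$. This $m$ satisfies (19) and $m\le\ell$. The integrability follows from $\sum_je^{j+1}\mu(t_j)<\infty$.

*Choice of $J$.* The function $r$ is tuned to the correlation $\rho$, which in turn depends on $J$. We match the two by a continuity argument.

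For positive continuous $J$, the function $\alpha$ is strictly increasing, so $\sigma>0$. Write $\varrho(J)=E\alpha(X_1)y_1=EWY$. By (9), $\varrho$ is continuous in the supremum norm. Let $J_a(u)=e^{-a|u-u_0|}$ for $a\ge0$. Then $\varrho(J_0)$ is the correlation of $X_1$ with $I\{X_1>t_0\}$, and it lies in $(0,1)$ because the support has at least three points. As $a\to\infty$, dominated convergence gives $\int J_a(F)\eta_1\,dt\to|\mathcal I|\eta_1(t_0)$ in mean square, so $\varrho(J_a)\to1$.

Fix $a_1$ and $\rho$ with $\varrho(J_0)<\rho<\varrho(J_{a_1})$, and take $r$ from Lemma 2.4 for this $\rho$ and $m$. For a sufficiently small $\delta>0$, all the functions
$$J(u)=J_a(u)+\delta\,r'\big((u_0-u)/\tau\big),\qquad0\le a\le a_1,\tag{23}$$
are positive, and the two strict inequalities persist at $a=0$ and $a=a_1$. Hence some $a$ gives $\varrho(J)=\rho$. We fix this $J$.

*Regularity of $J$.* Suppose that $f>0$ is non-increasing and that $t^\kappa f(t)$ is non-decreasing for some $\kappa\in(0,1)$. Then, for $d\ne0$,
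$$\Big|\int_s^{s+d}f(|t|)\,dt\Big|\le A(\kappa)\,|d|\,f\big(\max(|s|,|d|)\big).\tag{24}$$
Indeed, if $|d|\le|s|/2$, the integrand is at most $2f(|s|)$. Otherwise the integral is at most $2\int_0^{3|d|}f\le6|d|f(3|d|)/(1-\kappa)$.

By (20), $|J'(u)|\le Ae^{m(|u-u_0|)}$ for $u\ne u_0$. Applying (24) to $f=e^m$, and using $m\le\ell$, we get
$$|J(u+d)-J(u)|\le A|d|e^{m(|d|)}\le A\omega(|d|),\qquad|\Omega(u,d)|\le Ad^2e^{m(|u-u_0|)}.\tag{25}$$
Dividing $J$ by a positive constant does not change $H_n$, so the first inequality supplies the required modulus.

*Conclusion.* On $\mathcal I$ we have $B_n=-\tau Y$ almost surely. Also, (23) gives $\Omega(u_0,d)=-\delta\tau\,r(-d/\tau)+O(d^2)$. Use this in (8) on $\mathcal I$, and use (25) off $\mathcal I$. We obtain
$$T_n=W+\frac{\delta\tau|\mathcal I|}\sigma\,h^{-1}r(hY)+R_n,\qquad|R_n|\le Ah\int B_n^2\,\lambda\,dt.$$
The weight $\lambda$ is locally integrable and is bounded outside a compact set. So (9) gives $\int\eta_1^2\lambda\,dt\le A(1+|X_1|)$. Thus Lemma 2.2 applies, with $\zeta(X_j)=\eta_j\in L^2(\lambda\,dt)$ and $b>0$.

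Relations (14) and (21) now yield (6), with $x_n=x(n^{-1/2})$. Under (c) we have $x_n^2\asymp\ell_n$. The lower bound in (7) then follows from (6), and the upper bound from (5). This proves Theorem 1.2. ∎

**Proof of Theorem 1.3.** Take $t_0=0$, so that $u_0=\tau=1/2$. Put $\beta=1/k$, and choose $0<\varepsilon<1/6$ with $\beta+\varepsilon\le1-\gamma$.

For the score $J_a$, the function $\alpha(x)$ is proportional to $a^{1/k}\int_0^xe^{-a|t|^k/2}dt$. As $a\to\infty$, this converges boundedly to a positive multiple of $\operatorname{sign}x$. So $\varrho(J_a)\to1$ again, and we fix $a_1$ and $\rho$ as before. Take $r$ from Lemma 2.4 with $m(t)=\varepsilon\log(e+1/t)$. Then
$$|r''(t)|\le A|t|^{-\varepsilon},\qquad|r'''(t)|\le A|t|^{-1-\varepsilon}.$$

The zero of the density acts on the score as a fractional integration, which we undo in advance. For $z\ne0$, define
$$g(z)=c_\beta\int\{r''(z)-r''(z+s)\}|s|^{-1-\beta}ds.$$
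Splitting the integral at $|s|=|z|/2$ shows that $|g(z)|\le A|z|^{-\beta-\varepsilon}$. For a suitable constant $c_\beta>0$,
$$\int g(z+s)|s|^{\beta-1}ds=r''(z),\qquad z\ne0.\tag{26}$$
For smooth compactly supported functions in place of $r''$, this is the inversion formula for the Riesz potential: the two operations have Fourier multipliers proportional to $|\xi|^\beta$ and $|\xi|^{-\beta}$ (Stein (1970, Chapter V)). To obtain (26), apply that formula to $\chi(N|t|)r''(t)$, which obeys the same bounds as $r''$ uniformly in $N$. Then let $N\to\infty$. Dominated convergence applies because $\int|z+s|^{-\beta-\varepsilon}|s|^{\beta-1}ds=A|z|^{-\varepsilon}$.

Now let
$$J(u)=J_a(u)+\delta\int_0^{1-2u}g(z)\,dz,$$
where $\delta$ and $a$ are chosen as in (23), so that $J>0$ and $\varrho(J)=\rho$. By (24), $J$ is Hölder continuous of order $1-\beta-\varepsilon\ge\gamma$.

It remains to verify (13). Put $\Lambda(s,d)=\int_0^d(d-z)g(s+z)\,dz$. By (24), (26) and Fubini's theorem,
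$$\Big|\frac{\partial\Lambda}{\partial d}(s,d)\Big|\le A|d|\,|s|^{-\beta-\varepsilon},\qquad\int_{\mathbb R}\Lambda(s,d)|s|^{\beta-1}ds=r(d).\tag{27}$$
In (8), substitute $s=1-2F(t)=-t^k$, and write $Y(s)=-2B_n(t)$, so that $Y(0)=Y$. This gives
$$T_n=W+\frac{\delta\beta}{2\sigma h}\int_{-1}^1\Lambda(s,hY(s))|s|^{\beta-1}ds+O(h\|B_n\|_2^2).$$
By (27), replacing $Y(s)$ by $Y$ changes the right side by at most
$$Ah\int_{-1}^1|Y(s)-Y|\,\big(|Y|+|Y(s)-Y|\big)|s|^{-1-\varepsilon}ds.$$
Extending the integral to $\mathbb R$ afterwards changes it by at most $AhY^2$. Using $|vy|\le v^2|s|^{-2\varepsilon}+y^2|s|^{2\varepsilon}$, we conclude that $T_n=W+bh^{-1}r(hY)+R_n$, where $b=\delta\beta/(2\sigma)$ and
$$|R_n|\le Ah\Big\{\|B_n\|_2^2+Y^2+\int_{-1}^1(Y(s)-Y)^2|s|^{-1-3\varepsilon}ds\Big\}.$$

The expression in braces equals $\|h\sum\zeta(X_j)\|^2$ for a centered $\zeta$ with values in a direct sum of three Hilbert spaces. The variable $U=|X_1|^k$ is uniform on $[0,1]$, and
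$$2|\eta_1(t)-\eta_1(0)|\le2I\{U\le|s|\}+|s|.$$
Hence $\|\zeta(X_1)\|^2\le AU^{-3\varepsilon}$, and the fourth moment is finite because $6\varepsilon<1$.

Lemmas 2.2 and 2.4 give (6) with $x_n^2\asymp\log n$, and hence the lower bound for $\Delta_{n,q}$. The upper bound follows from (5), since $X_1$ is bounded. This proves Theorem 1.3. ∎

**Remark 1.** The factor $\omega(n^{-1/2})$ in (4) cannot be reduced. Let $X_1=\pm1$ with equal probabilities, and let $J(u)=1+\omega(|u-\frac12|)$. Then $T_n=\int_0^W\{1+\omega(h|y|/2)\}\,dy$ is an increasing function of $W$. Evaluating $H_n$ at the image of $W=1$ gives $\Delta_{n,0}\ge c\,\omega(h)-Ah$.

**Remark 2.** For a two-point law and continuous $J$, the uniform bound does imply (3). Here $T_n=W+h^{-1}r(hW)$ for a fixed $C^1$ function $r$ with $r(0)=r'(0)=0$. This is increasing in $W$ on $\{|hW|\le c\}$, an event of probability $1-O(h^2)$. Hence
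$$H_n\big(\pm1+h^{-1}r(\pm h)\big)=\Phi(\pm1)+O(h).$$
The uniform bound forces $r(\pm n^{-1/2})=O(1/n)$, and so $r(t)=O(t^2)$, since $r$ is Lipschitz. As $W^2$ is a multiple of $\|B_n\|_2^2$, (11) holds with $\varepsilon=Ah$. The proof of Theorem 1.1 then gives (3).

**Remark 3.** No other centering or scaling repairs the examples. Suppose that (6) holds and that $\sup_x|H_n(x)-\Phi(a_n+b_nx)|=O(h)$. Then $|a_n|+|b_n-1|=O(h)$, so $\Phi(a_n+b_nx_n)-\Phi(x_n)=o(h)$. The error of order $n^{-1/2}$ at $x_n$ therefore remains.
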